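# Estimation of Low Rank Multivariate Models from Componentwise Fits under a Zipf Allocation of Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a regression with $q$ responses, $p$ covariates and a coefficient matrix of rank $r$, when $N$ response values can be recorded and the statistician decides how to divide them among the responses. We order the responses at random and record the $t$th one about $N/(t\log q)+N/q$ times. Each response is fitted separately by any given method, and the fits are combined by forward selection and one reduced rank regression. Assume standard normal errors, well conditioned covariates of bounded kurtosis, and $N\gtrsim qr\log(2r)$. Then a method whose squared error from $n$ observations is at most $d/n$, with high probability, yields an average squared error of order $r(d\log q+q)/N$. The rank is unknown and no signal strength condition is imposed. A version for bounded nonlinear regression holds for every covariate distribution.

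For $s$-sparse columns and standard normal covariates we prove two converses. If $r\le\min(s,\sqrt q)$, $N\ge(q^2s\log p)^2$ and $p$ is a large power of $N$, this Zipf allocation is optimal up to a constant for procedures built from $q^{O(1)}$ lasso fits. Under equal allocation, those procedures gain at most a logarithmic factor over separate lasso fits. Under the bipartite planted clique conjecture, equal allocation also costs every polynomial time estimator a power of $q$ when $r^2\le q\le s\ll\sqrt p$ and $pq\le N\le q^{O(1)}$.

**KEY WORDS**: Basis responses, computational lower bounds, forward selection, low rank, sample allocation, Zipf's law.

**SHORT TITLE**: Zipf allocation.

# 1 Introduction

When $q$ responses have coefficient vectors in a space of dimension $r$, only $r$ of the regressions should be expensive. Once $r$ suitable responses are understood, each remaining one needs just $r$ more coefficients. Zou, Ke and Zhang (2022) base an estimator on this observation. They choose basis responses by forward selection, penalise their coefficients, and express the other responses through them.

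For $s$-sparse columns and $N=nq$ recorded values, they obtain an average squared error of order $r(s+q)\log p/N$, against $qs\log p/N$ for separate lasso fits. Their theorem concerns some local minimiser of a nonconvex criterion and assumes an identifiable signal. It leaves open whether a feasible procedure built on basis responses can always estimate $q$ regressions for the price of $r$.

The same difficulty appears elsewhere. Bunea et al. (2012) obtain sparse low rank rates by a search over subsets, and the fast method of Ma et al. (2020) requires the nonzero singular values to be large. For general function classes, Tripuraneni et al. (2020) analyse a joint empirical risk minimiser. Cai et al. (2026) combine taskwise estimators of a shared subspace, at rates that depend on the geometry of the tasks.

In this paper we show that the answer depends on how the $N$ measurements are allocated. The contributions are as follows.

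1. If the responses receive sample sizes $\nu_1\ge\cdots\ge\nu_q$ in random order, and a single-response method has error $\phi(\nu)$, then $O(r\log 2r)$ of the separate fits span all responses up to an average error of order
$$\max_{t\ge r}\ (r/t)\,\phi(\nu_t).$$
This holds in any Hilbert space, with no condition on singular values or incoherence.

2. For $\nu_t\propto1/t$, the maximum is attained at $t=r$ whenever $\phi$ decays no faster than $1/\nu$. On average, every response then inherits the accuracy of the $r$th best measured one, plus a parametric term. We prove this for linear models with normal errors and well conditioned covariates of bounded kurtosis, and for arbitrary bounded regressions.

3. In the sparse model, in the regimes stated in the abstract, unequal allocation is necessary. For lasso-based procedures the best error over all allocations has the exact order $r(s\log p\log q+q)/N$. For general polynomial time estimators we prove a weaker, conditional bound.

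The closest earlier work is on lifelong learning. Balcan et al. (2015) and Cao et al. (2022) learn a task from scratch only when earlier tasks fail to explain it. For noiseless linear classifiers, the latter use about $(pr^{3/2}+rq)/\varepsilon$ labels to reach error $\varepsilon$ on every task. They show that $r^{3/2}$ is unavoidable with a black-box learner in their sequential setting. Our responses are noisy, our loss is an average, and our allocation is random and fixed in advance, so we never test whether a response is already explained.

Kong et al. (2020) use a few heavily sampled tasks to learn mixtures of regressions. Spatial coupling (Donoho et al., 2013) is an earlier case of a design removing an algorithmic barrier. Accuracies with a $1/t$ profile appear in precision sampling (Andoni et al., 2011), where the aim is to estimate a sum. Our main lemma is a matrix inequality in that spirit. Its proof combines the barrier method of Batson et al. (2012) with exponential random costs, as used for linear programs by Dyer et al. (1986).

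Section 2 sets out the models and Section 3 the estimator. Sections 4 and 5 give the upper and lower bounds, and the Appendix contains the proofs. The paper is theoretical, and constants are not optimised.

# 2 The low rank multivariate linear models with unequal allocation

Let $Y=(y_1,\dots,y_q)^\top$ be the responses and $X\in\mathbb R^p$ the covariates, with
$$Y=\mathbf A^\top X+\boldsymbol\epsilon,\qquad \mathbf A=(a_1,\dots,a_q).\tag{2.1}$$
The units $(X_i,Y_i)$ are independent copies of $(X,Y)$. The covariates are not under our control.

A *plan* specifies the set $I_j$ of units on which response $j$ is recorded, with $\sum_j|I_j|\le N$. Covariates are seen on $\bigcup_jI_j$. A plan may be random but is independent of the data. Its *profile* $n_1\ge\cdots\ge n_q$, the ordered list of the $|I_j|$, is nonrandom. A plan is *balanced* if every $n_t$ equals $N/q$, as in ordinary multi-response data.

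Cost is thus counted in recorded response values. This is appropriate when responses are expensive or each has its own sample. Our lower bounds allow any overlap of the sets $I_j$, including none.

We write $\|\cdot\|$ for Euclidean, Frobenius and Hilbert norms, and $\|\cdot\|_{\rm op}$ for the operator norm. The loss and the rank $r$ approximation error are
$$\mathrm{Err}=\frac1q\|\hat{\mathbf A}-\mathbf A\|^2,\qquad \Delta_r=\min_{\dim F\le r}\frac1q\sum_{j=1}^q\mathrm{dist}^2(a_j,F).$$

The *standard sparse model* is (2.1) with $q\le p$, independent $X\sim N(0,\mathbf I_p)$ and $\boldsymbol\epsilon\sim N(0,\mathbf I_q)$, and $\mathbf A\in\Theta(r,s)$. Here $r\le q$, and $\Theta(r,s)$ consists of the matrices of rank at most $r$ whose columns have at most $s$ nonzero entries and norm at most 1.

# 3 Estimation procedure

## 3.1 Allocation of the measurements

Fix positive integers $\nu_1\ge\cdots\ge\nu_q$ and $m$, and draw a uniformly random permutation $\pi$ of $\{1,\dots,q\}$. Record response $j$ on $\nu_{\pi_j}$ units. Record all responses on $m$ further *common* units.

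With $H_q=\sum_{t\le q}1/t$ and $N\ge3q$, the *Zipf plan* is
$$\nu_t=\Big\lceil\frac N{3tH_q}\Big\rceil,\qquad m=\Big\lfloor\frac N{3q}\Big\rfloor.\tag{3.1}$$

To motivate it, consider a direction used by a fraction $1/t$ of the responses. It has weight $1/t$ in the loss, so its squared error may be $t$ times larger than the target. In a random order it first appears near position $t$. That position therefore needs $1/t$ of the sample size of the first.

## 3.2 Estimation method

**(I) Componentwise fits.** Apply the chosen single-response method to the $\nu_{\pi_j}$ records of response $j$. Call the result $g_j$.

**(II) Selection of basis responses.** Start from $W=\{0\}$. Repeat $k$ times: add to $W$ the $g_j$ that maximises
$$\mathrm{dist}^2(g_j,W)/\pi_j.\tag{3.2}$$
Ties go to the smallest $j$, and we stop early if all distances vanish.

**(III) Reduced rank regression.** Let $\mathbf X,\mathbf Y$ hold the common units. Let $\mathbf Q$ be an orthonormal basis of $W$, and $\mathbf P$ the projector onto the column space of $\mathbf{XQ}$. Put
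$$\hat\sigma^2=\frac{\|(\mathbf I-\mathbf P)\mathbf Y\|^2}{(m-\mathrm{rank}\,\mathbf P)q}.$$
Form $\hat{\mathbf M}$ by keeping the singular components of $\mathbf{PY}$ with singular values above $8\hat\sigma\sqrt q$. The estimator is $\hat{\mathbf A}=\mathbf Q(\mathbf{XQ})^+\hat{\mathbf M}$.

Step (II) is a weighted, pivoted QR factorisation, and step (III) is the rank selection criterion of Bunea et al. (2011). Neither uses $r$, the noise level or the accuracy of the fits. The number $k$ involves no trade-off in Theorem 2 below, and $\min(q,\lfloor m/\log m\rfloor)$ is admissible for large $m$.

# 4 Theoretical properties

Throughout, $c$ and $C$ denote positive constants, and
$$k_r=\min\big[q,\ \lceil5r\{5+2\log_2(5r)\}\rceil\big].$$
The first theorem is geometric and underlies all our upper bounds.

**Theorem 1** *Let $a_1,\dots,a_q$ be fixed vectors in a real Hilbert space, $1\le r\le q$ and $\lambda>0$. There is a random variable $\Gamma\ge0$, determined by $\pi$, whose mean is at most an absolute constant and which has the following property. For all $k\ge k_r$ and all $g_1,\dots,g_q$ satisfying*
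$$\|g_j-a_j\|^2\le\lambda\max(1,\pi_j/r),\qquad j=1,\dots,q,\tag{4.1}$$
*the space $W$ produced by step (II) satisfies*
$$\frac1q\sum_{j=1}^q\mathrm{dist}^2(a_j,W)\le\Gamma\,(\lambda+\Delta_r).$$

The errors $g_j-a_j$ may be biased, dependent, or chosen adversarially after $\pi$ is drawn. Their average square may be of order $\lambda q/r$.

For the linear model we impose three conditions.

**Condition 1** *The eigenvalues of $\mathbb E(XX^\top)$ lie in $[\underline\kappa,\bar\kappa]$ with $\underline\kappa>0$, and $\mathbb E(u^\top X)^4\le\kappa_4\{\mathbb E(u^\top X)^2\}^2$ for all $u$.*

**Condition 2** *$\boldsymbol\epsilon\sim N(0,\sigma^2\mathbf I_q)$ is independent of $X$.*

**Condition 3** *There is a positive nonincreasing function $\phi$ on $(0,\infty)$ such that, for every $j$ and every $\nu\in\{\nu_1,\dots,\nu_q\}$, the fit $g$ from $\nu$ records of response $j$ satisfies $\Pr\{\|g-a_j\|^2>\phi(\nu)\}\le\eta$.*

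**Remark 1** Structure in the columns, such as sparsity, enters only through Condition 3. Nothing is assumed about the singular values of $\mathbf A$, and $p$ may exceed $N$.

Define
$$\lambda_r=\max_{r\le t\le q}\frac rt\,\phi(\nu_t).\tag{4.2}$$

**Theorem 2** *Under Conditions 1–3 there are $c,C$, depending only on $\underline\kappa,\bar\kappa,\kappa_4$, such that the following holds when $k\le\min(q,cm)$. There is an event $\mathcal E$ with $\Pr(\mathcal E^c)\le q\eta+e^{-q/2}+3e^{-cm}$ such that, for every $r\le q$ with $k_r\le k$,*
$$\mathbb E(\mathrm{Err}\cdot1_{\mathcal E})\le C\big(\Delta_r+\lambda_r+\sigma^2r/m\big).$$

**Corollary 1** *Use the Zipf plan.*

*(a) If $\nu\phi(\nu)$ is nondecreasing, the bound of Theorem 2 is at most*
$$C\Big\{\Delta_r+\phi\Big(\frac N{3rH_q}\Big)+\frac{\sigma^2rq}N\Big\}.$$

*(b) In the standard sparse model, let $g_j$ be the lasso projected onto the unit ball, and let $k=\min(q,\lfloor cm\rfloor)$. If $q\to\infty$, $N/q\to\infty$ and $N\ge Cqk_r$, then uniformly over $\Theta(r,s)$,*
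$$\mathrm{Err}=O_p\{r(s\log p\,\log q+q)/N\}.\tag{4.3}$$

In (a), the middle term is the error we would have if the budget, reduced by the factor $3H_q$, were spent on only $r$ responses. In (b), most responses may have far fewer than $s$ records.

If $r\le s$ and $N\ge r(s+q)$, no plan and no estimator can improve on the order $r(s+q)/N$; see Lemma 3. In that case (4.3) is minimax up to logarithms.

The method also applies outside linear models. Let $f_j(x)=\mathbb E(y_j\mid X=x)$, and let the fits $g_j$ be functions. To predict at $x$, run step (II) on the vectors of values of the $g_j$ at the $m$ common covariates and at $x$. If $\mathbf P$ projects $\mathbb R^{m+1}$ onto the resulting space, put
$$\hat f_j(x)=\sum_{i\le m}P_{m+1,i}\,y_{ij}.$$
Including the new point with label zero is a device studied by Forster and Warmuth (2002).

**Theorem 3** *Let $X$ have any distribution on any space, and let $|y_j|\le1$ and $|g_j|\le1$. Suppose Condition 3 holds for the $f_j$ in $L^2$ of the law of $X$, and compute $\Delta_r$ in that space. For $k\ge k_r$ and an absolute constant $C$,*
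$$\frac1q\sum_{j=1}^q\mathbb E\|\hat f_j-f_j\|^2\le C\Big\{\Delta_r+\lambda_r+\frac{k+\log(qm)}m+q\eta\Big\}.$$

Here $k$ enters the bound, so an upper bound on $r$ is needed to choose it well.

# 5 Lower bounds

This section concerns the standard sparse model.

## 5.1 Procedures built from lasso fits

Let $\mathbf X$ now be the $n\times p$ covariate matrix of all units in the plan. In an *$\ell_1$ fit of width $l$*, a procedure chooses a convex differentiable function $\mathcal L:\mathbb R^{n\times l}\to[0,\infty)$ and a number $\gamma>0$. It receives the minimum norm minimiser of
$$\mathcal L(\mathbf{XU})+\gamma\sum_{i,j}|U_{ij}|,\qquad\mathbf U\in\mathbb R^{p\times l},\tag{5.1}$$
together with the columns of $\mathbf X$ that this minimiser uses.

A *$T$-fit procedure* sees the plan and all recorded responses, and makes adaptively chosen fits of total width at most $T$. It may randomise and compute without limit, but it has no other access to $\mathbf X$.

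The estimator of Corollary 1(b) is a $q$-fit procedure. The algorithm of Zou et al. (2022) with the $L_1$ penalty is a $q^{O(1)}$-fit procedure, provided it uses $q^{O(1)}$ iterations, folds and tuning values.

**Theorem 4** *There are absolute constants $c,c_0>0$ such that the following holds if $T\ge q$ and $\max(s,N,T)\le p^{c_0}$. For every plan, every $T$-fit procedure and every integer $t\in[r,q/20]$, there is $\mathbf A\in\Theta(r,s)$ under which, with probability at least $1/5$,*
$$\mathrm{Err}\ge c\min\Big\{\frac rt\cdot\frac{s\log p}{n_t+q}\cdot\frac{\log(2t)}{\log T},\ \ \frac1q\sqrt{\frac rN}\Big\}.\tag{5.2}$$

The first term has the form (4.2). The second keeps the signal too weak to be seen in the covariance of the responses.

For a plan, let $R$ be the infimum of those $x$ for which some $T$-fit procedure has $\Pr(\mathrm{Err}\ge x)\le1/10$ throughout $\Theta(r,s)$.

**Corollary 2** *Fix $b\ge1$. Suppose that $q$ is sufficiently large and*
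$$q\le T\le q^b,\quad r\le\min(s,\sqrt q),\quad N\ge(q^2s\log p)^2,\quad\max(N,T)\le p^{c_0}.$$
*Then, with constants depending only on $b$:*

*(a) The infimum of $R$ over all plans has order $r(s\log p\,\log q+q)/N$, and the Zipf plan attains this order.*

*(b) Every balanced plan has $R\ge c\,qs\log p/(N\log q)$.*

*(c) If a plan has $R\le Drs\log p\,\log q/N$, and $q$ is large in terms of $D$, then $n_t\ge cN/(Dt\log q)$ for all $t\in[\sqrt q,q/20]$.*

Separate lasso fits achieve order $qs\log p/N$ on balanced data. By (b), low rank improves their worst case by at most a factor $\log q$ within this class, even when $r=1$. By (c), when $s\ge q$ every rate-optimal plan must dominate a multiple of the Zipf profile on the stated range.

These statements do not contradict the theorem of Zou et al. (2022), whose conditions exclude both $p>n$ and weak signals.

## 5.2 Polynomial time estimators

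We use the bipartite planted clique conjecture (Brennan and Bresler, 2020, Conjecture 2.3) in the following form. Real arithmetic and normal sampling have unit cost.

**Condition 4** *Let $p$ and $q$ be polynomially related, $s_0=o(\sqrt p)$ and $K=o(\sqrt q)$. No randomised polynomial time test distinguishes, with both errors tending to zero, a $p\times q$ matrix of fair bits from one in which a uniformly random $s_0\times K$ submatrix is set to one.*

**Theorem 5** *Assume Condition 4 and fix $\varepsilon\in(0,1/2)$. Let $q\to\infty$ with $p,N\le q^{O(1)}$, $q^\varepsilon\le s=o(\sqrt p)$ and $r\le q^{1-\varepsilon}$. Put $t=\max(r,\lceil\sqrt q\rceil)$. For any plan that can be drawn in polynomial time, no polynomial time estimator satisfies*
$$\mathrm{Err}\le q^{-2\varepsilon}\,\frac rt\cdot\frac s{n_t+p}\tag{5.3}$$
*with probability tending to one uniformly over $\Theta(r,s)$.*

For a balanced plan with $N\ge pq$, the right side has order $q^{-2\varepsilon}\min(r\sqrt q,q)s/N$.

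More generally, take $r\le\sqrt q$, $s\ge q$ and a power law profile $n_j\propto j^{-\alpha}$ with fixed $\alpha\ge0$, $\alpha\ne1$ and $n_t\ge p$. The right side of (5.3) then exceeds the Zipf rate (4.3) by a factor $q^{|1-\alpha|/2-2\varepsilon-o(1)}$. Thus $\alpha=1$ is the only exponent that avoids a polynomial loss.

We have not proved that the factor $\log q$ in (4.3) is necessary for all polynomial time estimators. Our lower bounds also do not cover plans that adapt to the data.

# Appendix: proofs

We begin with three lemmas.

**Lemma 1** *Let $v_1,\dots,v_q\in\mathbb R^r$ satisfy $\sum_jv_jv_j^\top=\mathbf I_r$, and let $c_1,\dots,c_q>0$. There are weights $w_j=w_j(\pi)\ge0$ such that*
$$\sum_jw_jv_jv_j^\top\succeq\mathbf I_r,\qquad\sum_jw_jc_j\le8\sum_jc_j,\qquad\mathbb E\Big(\sum_jw_j\pi_j\Big)^2\le(80qr)^2.$$

*Proof.* Normalise so that $\sum_jc_j=1$.

*The barrier step.* We first recall the lower barrier step of Batson et al. (2012). Suppose that $\mathbf S\succ\ell\mathbf I$ and $\mathrm{tr}(\mathbf S-\ell\mathbf I)^{-1}=1/2$. The eigenvalues $\mu_i$ of $\mathbf S$ are then at least $\ell+2$. Put
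$$\mathbf M=\{\mathbf S-(\ell+1)\mathbf I\}^{-1},\qquad D=\mathrm{tr}\,\mathbf M-\tfrac12,\qquad b_j=v_j^\top\mathbf M^2v_j/D-v_j^\top\mathbf Mv_j.$$
If $b_j>0$, the Sherman–Morrison formula gives
$$\mathrm{tr}\{\mathbf S+v_jv_j^\top/b_j-(\ell+1)\mathbf I\}^{-1}=\mathrm{tr}\,\mathbf M-\frac{v_j^\top\mathbf M^2v_j}{b_j+v_j^\top\mathbf Mv_j}=\frac12.$$
So the pair $(\mathbf S+v_jv_j^\top/b_j,\ \ell+1)$ satisfies the same assumptions.

Let $x_i=1/(\mu_i-\ell-1)$ and $z_i=1/(\mu_i-\ell)$. Since $x_i-z_i=x_iz_i$, we have $D=\sum x_iz_i$ and $\sum x_i^2=D+\sum x_i^2z_i$. By Cauchy–Schwarz, $D^2\le\sum x_i^2z_i$. Hence
$$\sum_jb_j=\frac{\sum x_i^2}D-D-\frac12\ge\frac12.$$
Call $j$ *eligible* if $b_j\ge c_j/4$. The eligible $b_j$ sum to at least $1/4$.

*Random costs.* Let $E_{jl}$, for $j\le q$ and $l\le4r$, be independent exponential variables of mean $4r$. Start from $\mathbf S=0$ and $\ell=-2r$. At step $l$, update with the eligible $j$ that minimises $E_{jl}/b_j$. Given the past, this minimum is exponential with mean at most $16r$.

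After $4r$ steps, $\mathbf S\succeq2r\mathbf I$. Let $w_j$ be the total coefficient given to $v_jv_j^\top$, divided by $2r$. The first two inequalities of the lemma hold, the second because $c_j/b_j\le4$ at every step.

The variables $U_j=\min_lE_{jl}$ are independent standard exponentials. The sum $\sum_jw_jU_j$ is at most $(2r)^{-1}$ times the sum of the $4r$ minima above. By Minkowski's inequality, its $L^2$ norm is at most $32\sqrt2\,r$.

*Passing to ranks.* Let $V(x)$ be the minimum of $\sum_jw_jx_j$ over the compact set of $w\ge0$ satisfying the first two inequalities. Realise $\pi$ as the ranks of the $U_j$, and put $\xi=\min_tqU_{(t)}/t$. Then $\xi$ is independent of $\pi$, and $V(U)\ge\xi V(\pi)/q$.

For independent uniform variables, the statistic $\xi$ is itself uniform on $[0,1]$ (Simes, 1986). Since $U_j\ge1-e^{-U_j}$, it follows that $\mathbb E\xi^2\ge1/3$. The $L^2$ norm of $V(\pi)$ is therefore at most $32\sqrt6\,qr\le80qr$. Take $w(\pi)$ to attain $V(\pi)$. □

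The next lemma uses the determinant argument for greedy algorithms of DeVore et al. (2013).

**Lemma 2** *Suppose $h_1,\dots,h_q$ all lie within distance 1 of a subspace of dimension at most $d$, where $d\ge1$. Repeatedly select the vector farthest from the span of those already selected. After at least $d(5+2\log_2d)$ steps, every $h_j$ is within distance 4 of the span.*

*Proof.* Let $\rho_l$ be the distance achieved at step $l$. These numbers are nonincreasing, and we may assume that they are positive.

Some unit linear combination of the first $d+1$ selected vectors has zero projection on the subspace, and so has norm at most $\sqrt{d+1}$. The triangular factor of these vectors is $\mathrm{diag}(\rho_l)\mathbf R$, where $\mathbf R$ has unit diagonal and entries in $[-1,1]$. The absolute row and column sums of $\mathbf R^{-1}$ are at most $2^d$. Therefore $\rho_{d+1}\le2^d\sqrt{d+1}\le4^d$.

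Now take the $2d$ vectors selected at steps $l,\dots,l+2d-1$, and project out the earlier ones. Their Gram determinant is at least $\rho_{l+2d}^{4d}$. The $d$ largest eigenvalues of their Gram matrix sum to at most $2d\rho_l^2$. By the Eckart–Young theorem, the other $d$ sum to at most $2d$.

The arithmetic–geometric mean inequality bounds the determinant by $(2\rho_l)^{2d}$. Hence $\rho_{l+2d}/2\le(\rho_l/2)^{1/2}$. Applying this $\lceil\log_2(2d)\rceil$ times from $l=d+1$ proves the lemma. □

We shall twice use an elementary fact. If $Z\in[0,1]$, then
$$\mathbb EZ\ge2/5\quad\text{implies}\quad\Pr(Z\ge1/5)\ge1/4.\tag{A.1}$$

**Lemma 3** *In the standard sparse model, let $r\le s$ and $N\ge r(s+q)$. For every plan and every estimator there is $\mathbf A\in\Theta(r,s)$ with $\Pr\{\mathrm{Err}\ge cr(s+q)/N\}\ge1/4$.*

*Proof.* This is Assouad's argument. Let $(u,v)$ be whichever of $(r,q)$ and $(s,r)$ has the larger product. Form $v$ disjoint groups of $\lfloor q/v\rfloor$ responses. Give each group a common column whose first $u$ entries are independent random signs times $\theta$, where $\theta^2=v/(100N)$. All other entries are zero, so $\mathbf A\in\Theta(r,s)$.

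Given the plan, at least half of the groups have at most $2N/v$ records. In such a group, flipping one sign changes the law by a Kullback–Leibler divergence of at most $0.04$. By Pinsker's inequality, any guess of that sign is wrong with probability at least $2/5$.

Guess each sign from the average of the corresponding entries of $\hat{\mathbf A}$. A wrong guess contributes at least $\lfloor q/v\rfloor\theta^2$ to $\|\hat{\mathbf A}-\mathbf A\|^2$. By (A.1), $\mathrm{Err}\ge cuv/N$ with probability at least $1/4$ under this prior, and hence for some fixed $\mathbf A$. □

**Proof of Theorem 1**

Let $F$ attain $\Delta_r$. Write $\bar a_j$ for the projection of $a_j$ on $F$, and put $\delta_j=\|a_j-\bar a_j\|$. Let $\Lambda$ be the smallest $x\ge0$ such that $\delta_j^2\le x\Delta_r\pi_j/r$ fails for at most $3r$ indices. If $\Delta_r=0$ then $\Lambda=0$.

For any set $J$ and numbers $u_j\ge0$,
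$$\Pr(\pi_j\le u_j\text{ for all }j\in J)\le\prod_{j\in J}(u_j/q),$$
as is seen by revealing the $\pi_j$ in increasing order of $u_j$. When $\Delta_r>0$, take $u_j=r\delta_j^2/(x\Delta_r)$, so that $\sum_ju_j/q=r/x$. Summing over sets of size $3r$ gives, for $x\ge1$,
$$\Pr(\Lambda>x)\le(r/x)^{3r}/(3r)!\le x^{-3}.$$
Thus $\mathbb E\Lambda^2\le3$.

Put $\beta=2(\lambda+\Lambda\Delta_r)/r$. All but at most $4r$ indices satisfy both $\pi_j>r$ and $\delta_j^2\le\Lambda\Delta_r\pi_j/r$. For these indices, (4.1) gives $\mathrm{dist}^2(g_j,F)\le\beta\pi_j$.

Adjoin the exceptional $g_j$ to $F$. Every $h_j=g_j/\sqrt{\beta\pi_j}$ is then within distance 1 of a space of dimension at most $5r$. Step (II) is the selection of Lemma 2 applied to the $h_j$, so
$$\mathrm{dist}^2(g_j,W)\le16\beta\pi_j\quad\text{for all }j.$$
This is trivially true if $k\ge q$.

Let $\Pi$ be the projector onto $W^\perp$, and put $c_j=\delta_j^2+\lambda$. Then
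$$\|\Pi\bar a_j\|^2\le3\{\delta_j^2+\lambda(1+\pi_j/r)+16\beta\pi_j\}\le3c_j+99(1+\Lambda)(\lambda+\Delta_r)\pi_j/r.$$
By the singular value decomposition, $\bar a_j=Bv_j$ for a linear map $B$ and vectors $v_j\in\mathbb R^r$ with $\sum v_jv_j^\top=\mathbf I_r$. With the weights of Lemma 1,
$$\sum_j\|\Pi\bar a_j\|^2=\mathrm{tr}(B^*\Pi B)\le\sum_jw_j\|\Pi\bar a_j\|^2\le(\lambda+\Delta_r)\Big\{24q+99(1+\Lambda)\sum_j\frac{w_j\pi_j}r\Big\}.$$
Since $\|\Pi a_j\|^2\le2\delta_j^2+2\|\Pi\bar a_j\|^2$, the conclusion holds with
$$\Gamma=50+198(1+\Lambda)\sum_j\frac{w_j\pi_j}{qr}.$$
Its mean is bounded by an absolute constant, by Cauchy–Schwarz. □

**Proof of Theorem 2**

Let $\mathcal E_0$ be the event that $\|g_j-a_j\|^2\le\phi(\nu_{\pi_j})$ for all $j$. It fails with probability at most $q\eta$, and it implies (4.1) with $\lambda=\lambda_r$. Write $\mathbf A_W=\mathbf{QQ}^\top\mathbf A$ and $\mathbf A_\perp=\mathbf A-\mathbf A_W$. Theorem 1 gives
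$$\mathbb E\big(\|\mathbf A_\perp\|^21_{\mathcal E_0}\big)\le Cq(\lambda_r+\Delta_r).\tag{A.2}$$

Condition on steps (I) and (II), which are independent of the common units. Let $\mathbf E=\mathbf Y-\mathbf{XA}$, and take $c\le1/2$ small. Define $\mathcal E$ as the intersection of $\mathcal E_0$ with the following three events.

- The smallest eigenvalue of $(\mathbf{XQ})^\top\mathbf{XQ}$ is at least $m\underline\kappa/2$. By Oliveira (2016, Theorem 1.1), under the fourth moment condition a sample second moment matrix in dimension at most $cm$ dominates half its mean, except with probability $2e^{-cm}$.
- $\|\mathbf{PE}\|_{\rm op}\le3\sigma\sqrt q$. Since $\mathrm{rank}\,\mathbf P\le q$, this fails with probability at most $e^{-q/2}$.
- $\hat\sigma\ge3\sigma/4$. The residual sum of squares is $\sigma^2$ times a noncentral chi-square with at least $mq/2$ degrees of freedom, so this fails with probability at most $e^{-cm}$.

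Put $\tau=8\hat\sigma\sqrt q$, $\mathbf M=\mathbf{PXA}$ and $\hat r=\mathrm{rank}\,\hat{\mathbf M}$. On $\mathcal E$ we have $\|\mathbf{PE}\|_{\rm op}\le\tau/2$. The matrix $\hat{\mathbf M}$ minimises $\|\mathbf{PY}-\mathbf B\|^2+\tau^2\mathrm{rank}\,\mathbf B$. So, for any $\mathbf B$ of rank at most $r$,
$$\begin{aligned}\|\hat{\mathbf M}-\mathbf M\|^2&\le\|\mathbf B-\mathbf M\|^2+\tau^2(r-\hat r)+\tau\sqrt{r+\hat r}\,\|\hat{\mathbf M}-\mathbf B\|\\&\le\|\mathbf B-\mathbf M\|^2+2r\tau^2+\|\hat{\mathbf M}-\mathbf B\|^2/4.\end{aligned}$$
It follows that $\|\hat{\mathbf M}-\mathbf M\|^2\le3\|\mathbf B-\mathbf M\|^2+4r\tau^2$.

Take $\mathbf B=\mathbf{PXA}_r$, where $\mathbf A_r$ is a best rank $r$ approximation of $\mathbf A$. We have $\mathbf X(\hat{\mathbf A}-\mathbf A_W)=\hat{\mathbf M}-\mathbf M+\mathbf{PXA}_\perp$. Hence, on $\mathcal E$,
$$\|\hat{\mathbf A}-\mathbf A\|^2\le\|\mathbf A_\perp\|^2+\frac4{m\underline\kappa}\Big\{\|\mathbf{XA}_\perp\|^2+3\|\mathbf X(\mathbf A-\mathbf A_r)\|^2+256rq\hat\sigma^2\Big\}.$$
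The conditional mean of $\hat\sigma^2$ is at most $\sigma^2+2\bar\kappa\|\mathbf A_\perp\|^2/q$, and $r\le k\le m$. The right side therefore has conditional mean at most $C(\|\mathbf A_\perp\|^2+q\Delta_r+\sigma^2rq/m)$. Now apply (A.2). □

**Proof of Corollary 1**

Put $x=N/(3H_q)$. Then $\phi(\nu_t)/t\le\phi(x/t)/t$, which is nonincreasing in $t$. Also $m\ge N/(6q)$. This proves (a).

For $\nu\ge C_1s\log p$, the lasso with penalty level a suitable multiple of $\sqrt{\log p/\nu}$ has squared error at most $C_2s\log p/\nu$, except with probability $O(p^{-2})$ (Bickel et al., 2009; Raskutti et al., 2010). Projection onto the unit ball does not increase the error, and it bounds the squared error by 4 for smaller $\nu$. So Condition 3 holds with $\phi(\nu)=Cs\log p/\nu$ and $q\eta\to0$. Part (b) follows from (a) and Markov's inequality. □

**Proof of Theorem 3**

Let $(X_{m+1},Y_{m+1})$ be an independent new unit. Permuting the $m+1$ units permutes the rows and columns of $\mathbf P$. By exchangeability,
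$$\mathbb E\|\hat f_j-f_j\|^2=\frac1{m+1}\,\mathbb E\sum_{i=1}^{m+1}\Big\{\sum_{l\ne i}P_{il}y_{lj}-f_j(X_i)\Big\}^2.$$
Let $\mathbf f$ be the vector of values $f_j(X_i)$. The term in braces equals
$$(\mathbf{Pf}-\mathbf f)_i-P_{ii}f_j(X_i)+\sum_{l\ne i}P_{il}\{y_{lj}-f_j(X_l)\}.$$
Given the covariates and the fits, the last sum is centred, with variance at most $\sum_lP_{il}^2$. Since $\|\mathbf P\|^2\le k$,
$$\mathbb E\|\hat f_j-f_j\|^2\le2\,\mathbb E\,\mathrm{dist}^2_{\rm emp}(f_j,W)+3k/m,$$
where the distance is taken in the empirical $L^2$ norm of the $m+1$ points.

For independent $Z_i\in[0,1]$ we have $\mathbb E\exp(\sum Z_i)\le\exp(2\sum\mathbb EZ_i)$. Apply this to $Z_i=(g_j-f_j)^2(X_i)/4$, conditionally on the fits. Except with probability $q\eta+1/m$, (4.1) then holds in the empirical norm with $\lambda=2\lambda_r+4\log(qm)/m$.

Now use Theorem 1 conditionally on the $m+1$ covariates, which are independent of $\pi$. The empirical version of $\Delta_r$ has mean at most $\Delta_r$. On the exceptional event every squared distance is at most 1. The result follows. □

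**Proof of Theorem 4**

We put a prior on $\mathbf A$, and condition on the plan and on the randomisation of the procedure. As $T\ge q\ge20$, taking $c_0$ small makes $p$ as large as needed.

*The prior.* Let $K=\lfloor q/(20t)\rfloor\ge q/(40t)$. Fix disjoint sets $S_1,\dots,S_r$ of $s$ covariates. Draw disjoint sets $B_1,\dots,B_r$ of $K$ responses uniformly at random. Let $v_i\in\mathbb R^q$ have independent random signs on $B_i$ and zeros elsewhere. For a small absolute constant $c_1$, put
$$\mathbf A=\theta\sum_{i=1}^r1_{S_i}v_i^\top,\qquad\theta^2=c_1\min\Big\{\frac{\log p\,\log(2t)}{(n_t+q)\log T},\ \frac1{sK\sqrt{rN}}\Big\}.$$
The $r$ nonzero eigenvalues of $\mathbf A^\top\mathbf A$ equal $\omega=\theta^2sK\le c_1/\sqrt{rN}$. In particular $\mathbf A\in\Theta(r,s)$. It suffices to show that $\mathrm{Err}\ge r\omega/(5q)$ with probability at least $1/5$.

*Changing the errors.* Replace the error covariance by $\mathbf I-\mathbf A^\top\mathbf A$. There are $n\le N$ units, so the Kullback–Leibler divergence is at most $Nr\omega^2/2$. The total variation distance is thus at most $c_1/2\le1/20$.

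In the modified model, the full response matrix $\mathbf Y$ is standard normal and
$$\mathbf X=\mathbf{YA}^\top+\mathbf G,$$
where $\mathbf G$ has independent $N(0,\mathbf I-\mathbf{AA}^\top)$ rows. The matrix $\mathbf{AA}^\top=\theta^2K\sum_i1_{S_i}1_{S_i}^\top$ is nonrandom and block diagonal. Hence $\mathbf Y$, the family $(v_i)$, the columns of $\mathbf G$ in $S_1$, and its remaining columns are mutually independent.

*Irrelevant covariates.* Put $\tau=\frac12\sqrt{\log p}$, and write $\mathbf X^l$ for column $l$. With probability at least $0.99$,
$$\max_{l\notin\bigcup S_i}z^\top\mathbf X^l>\tau\quad\text{for every unit }z\in\mathbb R^n.\tag{A.3}$$
Indeed, at least $p/2$ independent standard normal columns are involved. Each half-space $\{x:z^\top x>\tau\}$ has probability at least $p^{-1/4}$. Half-spaces have VC dimension $n+1$, so their empirical frequencies have expected uniform deviation at most $C\sqrt{n/p}\le Cp^{-3/8}$.

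*The reduced run.* Run the procedure with the rows $S_1$ of $\mathbf U$ forced to zero in every fit. This run is measurable with respect to the $\sigma$-field $\mathcal F$ generated by the recorded responses, $v_2,\dots,v_r$ and the columns $\mathbf X^l$ with $l\notin S_1$. Given $\mathcal F$, the set $B_1$ is a uniform $K$-subset of at least $q/2$ responses, and the signs on it are uniform.

Let $\mathcal Z$ consist of the normalised nonzero columns of the gradients $\nabla\mathcal L$ at the solutions of the reduced run. It has at most $T$ elements. We claim that the reduced and actual runs coincide if (A.3) holds and
$$|z^\top\mathbf X^l|\le\tau\quad\text{for all }z\in\mathcal Z,\ l\in S_1.\tag{A.4}$$

This is a primal–dual witness argument, as in Wainwright (2009). At a reduced solution $\mathbf U^*$, put $\mathbf D=\mathbf X^\top\nabla\mathcal L(\mathbf{XU}^*)$. Optimality gives $|D_{lj}|\le\gamma$ for $l\notin S_1$. By (A.3), every gradient column then has norm less than $\gamma/\tau$. By (A.4), $|D_{lj}|<\gamma$ for $l\in S_1$.

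By convexity, the objective (5.1) at any $\mathbf U$ exceeds its value at $\mathbf U^*$ by at least $\sum_{l,j}(\gamma-|D_{lj}|)|U_{lj}|$. So the full and reduced problems have the same minimisers. The claim follows by induction over the fits.

*Verification of (A.4).* Let $\mathbf Y^o$ be $\mathbf Y$ with its unrecorded entries set to zero. For $l\in S_1$,
$$z^\top\mathbf X^l=\theta z^\top\mathbf Y^ov_1+z^\top\{\theta(\mathbf Y-\mathbf Y^o)v_1+\mathbf G^l\}.\tag{A.5}$$
Given $\mathcal F$ and $v_1$, the second term is centred normal with variance at most 1. Its modulus exceeds $\tau/2$ for some $z$ and $l$ with probability at most $2sTp^{-1/32}\le0.01$.

Call response $j$ *heavy* if $|I_j|>n_t$. There are fewer than $t$ heavy responses, so $B_1$ contains one with probability at most $tK/q\le1/20$. Otherwise $\mathbf Y^ov_1=\mathbf Y^*v_1$, where $\mathbf Y^*$ is $\mathbf Y^o$ with its heavy columns set to zero.

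For a unit $w\in\mathbb R^q$, the coordinates of $\mathbf Y^*w$ are independent centred normals. Their variances are at most 1 and sum to at most $n_t$. Gaussian concentration and a $1/2$-net of size $5^q$ give $\|\mathbf Y^*\|_{\rm op}^2\le C(n_t+q)$ with probability at least $0.99$. This event belongs to $\mathcal F$.

Put $x=\mathbf Y^{*\top}z$, $\rho=1/(10t)$ and $a=\log(1/\rho)$. We have $\Pr(J\subseteq B_1\mid\mathcal F)\le\rho^{|J|}$ for every set $J$. Expanding the product over $B_1$ therefore gives
$$\mathbb E(e^{\beta x^\top v_1}\mid\mathcal F)\le\prod_j\{1+\rho(\cosh\beta x_j-1)\}\le\exp(\beta^2\|x\|^2/a).$$
The last step uses $\cosh y\le e^{y^2/a}$ for $|y|\ge a$, and $\cosh y-1\le(y/a)^2e^a$ for $|y|\le a$.

On the operator norm event, and for small $c_1$, it follows that
$$\Pr(\theta|x^\top v_1|>\tau/2\mid\mathcal F)\le2\exp\Big(-\frac{a\log p}{64\theta^2\|x\|^2}\Big)\le2T^{-3}.$$
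The union over $\mathcal Z$ has probability at most $0.01$. Adding the failure probabilities shows that the two runs coincide with probability at least $0.9$.

*Conclusion.* The output of the reduced run is $\mathcal F$-measurable, and $v_1$ is conditionally symmetric. With probability at least $1/2$, its squared error on the rows $S_1$ is therefore at least $\omega$. For the actual run, this has probability at least $2/5$.

The same holds for every $S_i$. By (A.1), with probability at least $1/4$, at least a fifth of the blocks have squared error at least $\omega$. Returning to the original errors costs at most $1/20$. Averaging over the prior gives the required $\mathbf A$. □

**Proof of Corollary 2**

The assumption on $N$ makes the second term of (5.2) at least $qs\log p/N$, and it implies $N\ge q^4$. Part (b) follows by taking $t=r$.

For $t\in[\sqrt q,q/20]$ we have $\log(2t)/\log T\ge1/(2b)$, so
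$$R\ge cs\log p\ \min\Big\{\frac r{t(n_t+q)},\ \frac qN\Big\}.$$
Since $r\log q=o(q)$, this gives (c).

Because $\sum_t(n_t+q)\le2N$, some $t$ in this range has $t(n_t+q)\le CN/\log q$. Thus $R\ge crs\log p\,\log q/N$ for every plan. Lemma 3 gives $R\ge crq/N$, and Corollary 1(b) gives the matching upper bound. This proves (a). □

**Proof of Theorem 5**

Suppose such an estimator exists. Put $K=\lceil q^{1-\varepsilon}/t\rceil$, $J=\lceil2/\varepsilon\rceil$ and $s_0=\lfloor s/J\rfloor$. We build a test that contradicts Condition 4. Denote the planted submatrix, when present, by $S_1\times B_1$.

*Reduction to normal matrices.* Gaussian rejection kernels (Ma and Wu, 2015; Brennan and Bresler, 2020, Section 7.1) transform the input in polynomial time, up to $o(1)$ in total variation, into a matrix of independent unit variance normals. Its mean is $\mu'1_{S_1}1_{B_1}^\top$ in the planted case and zero otherwise, for any prescribed $\mu'=o(1/\sqrt{\log q})$.

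Take $\mu'=\sqrt2\mu$ with $\mu=1/\log q$. Add and subtract an independent standard normal matrix, and divide by $\sqrt2$. This yields matrices $\mathbf G,\mathbf G'$ with independent noise and signal level $\mu$.

*Simulating the regression.* Draw independent uniformly random pairs $(S_i,B_i)$ of the same sizes for $i=2,\dots,r$. Put
$$\tau=\frac1{2(\sqrt{n_t}+\sqrt p)},\qquad\mathbf A'=\tau\mu\sum_{i\ge2}1_{S_i}1_{B_i}^\top,\qquad\mathbf A=\mathbf A'+\tau\mu1_{S_1}1_{B_1}^\top.$$
Draw the plan and the covariates. Let $\mathbf X_j$ hold the covariates of the units in $I_j$, let $G_j$ be column $j$ of $\mathbf G$, and let the $\zeta_j$ be independent standard normal vectors. For heavy $j$, generate the responses $\mathbf X_ja'_j+\zeta_j$. For the other $j$, generate
$$\mathbf X_j(a_j'+\tau G_j)+(\mathbf I-\tau^2\mathbf X_j\mathbf X_j^\top)^{1/2}\zeta_j.$$
All the square roots exist except with probability $qe^{-p/2}$, in which case we accept the null.

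Run the estimator and put $d_j=\hat a_j-a'_j$. Reject the null if $d_j^\top G'_j>2\sqrt{\log q}\,\|d_j\|$ for some $j$. Under the null, $\mathbf G'$ is independent of the $d_j$, so the rejection probability is $o(1)$.

*Power.* We have $rK/q\le tK/q\le2q^{-\varepsilon}$. With probability $1-o(1)$, the set $B_1$ contains no heavy response, and no response belongs to more than $J$ of the sets $B_i$. On this event $\mathbf A\in\Theta(r,s)$.

Up to $o(1)$ in total variation, the data therefore follow model (2.1) with coefficient $\mathbf A$, and are independent of $\mathbf G'$ given the blocks. We work under this law. The blocks are then exchangeable given $(\mathbf A,\hat{\mathbf A})$.

Call column $j$ *bad* if $\|\hat a_j-a_j\|>\tau\mu\sqrt{s_0}/2$. By (5.3), with probability $1-o(1)$ the number of bad columns is
$$O\big(q^{1-2\varepsilon}r\log^2q/t\big)=o(rK).$$
Only $o(r)$ of the sets $B_i$ can then consist entirely of bad columns. By exchangeability, with probability $1-o(1)$ some $j\in B_1$ is not bad.

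For this $j$, the cosine between $d_j$ and $1_{S_1}$ is at least $1/2$. The statistic $d_j^\top G'_j/\|d_j\|$ is conditionally normal, with variance 1 and mean at least $\mu\sqrt{s_0}/2$. This mean grows like a power of $q$, so the power tends to one. That contradicts Condition 4. □
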